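# The Vote Matrix Is Not Enough: Lower Bounds on Sybil-Resistance for Static Recommendation Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

*Classical collaborative filtering computes each recommendation from the* vote matrix*: who voted for what, and how the user rated the objects she consumed. We call such algorithms* static*. DSybil (Yu et al.) keeps slightly more state. Its expected number of bad recommendations, or* loss*, is $O(D\log M)$ when $D$ honest guides cover a constant fraction $f$ of the good objects and at most $M$ sybil identities vote on any object.*

*We prove that no static algorithm has a comparable guarantee. We use DSybil's model with any fixed $f<1$, rounds in which half the objects may be bad, and an adversary who sees what the user consumes. Every static algorithm then has unbounded worst-case loss, already with two guides and constant $M$. Unlimited computation and secret keys do not help. Against $S$ sybil identities casting $V$ votes in total, the optimal static loss is $\min\{S,\sqrt{DV}\}$ up to polylogarithmic factors, provided that $D,M\ge C\log V$ and $CD\le S\le V$ for a constant $C$. Logarithmic loss becomes possible again if $f=1$, or if one extra bit is stored with each rating.*

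## 1. Introduction

An attacker who can create identities cheaply can out-vote the honest users of a recommendation system [4]. DSybil [14] showed that a user, Alice, can nevertheless be protected by her own feedback. Suppose that $D$ honest *guides* share her taste and together vote for a constant fraction $f$ of the good objects in each round. If at most $M$ sybil identities vote on any one object, Alice receives only $O(D\log M)$ bad recommendations in expectation. The bound does not depend on the duration of the attack or on the total number of sybil identities.

**What DSybil remembers.** DSybil rewards the voters of a good object only if Alice did not already trust them enough. Its decisions thus depend on how each object came to be consumed. Neighborhood methods and matrix factorization, when computed afresh from the data, use no such information. They are functions of the vote matrix alone.

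The authors of DSybil give attacks on four variants of their algorithm and suggest that its design choices may be necessary. Those examples leave open whether a sufficiently clever analysis of the matrix could do equally well.

**The question.** This paper asks:

*How much sybil-resistance can any algorithm extract from the vote matrix alone?*

We allow the algorithm unlimited computation, the names of all identities and objects, and a secret random key.

**Contributions and results.** Our lower bounds assume that $f<1$ is fixed, that half the objects in a round may be bad, and that the adversary sees which objects Alice consumes. As in DSybil's own lower bound, the guides' voting pattern is part of the construction.

- *There is no finite guarantee.* Every static algorithm has unbounded loss with $D=2$ and $M=\lceil 1/(1-f)\rceil$ (Theorem 5). For $f=1/2$, this is two sybil voters per object. DSybil's loss under the same conditions is constant.
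- *The attack can be small.* For each fixed $D\ge2$ and large $M$, an attack with $\mathrm{poly}(M)$ votes forces loss $\Omega(M^{D-1})$ on every static algorithm (Theorem 8).
- *The optimal static loss follows a square-root law.* Against $S$ sybil identities and $V$ sybil votes, where $CD\le S\le V$, it is $\min\{S,\sqrt{DV}\}$ up to polylogarithmic factors whenever $D,M\ge C\log V$. For algorithms that ignore names, the formula holds up to constant factors for all $D\ge2$ and $M\ge\lceil 1/(1-f)\rceil$ (Theorem 10). A simple vote-counting rule attains it.
- *The boundary is sharp.* Loss $O(D\log(M+D))$ is achieved by a static algorithm when $f=1$ (Theorem 11). For every constant $f>0$, it is achieved with one extra bit per rating (Theorem 12).

## 2. Related Work

**Lower bounds on loss.** The closest work is DSybil [14], which proves an $\Omega(D\log M)$ bound for all algorithms and polynomial bounds in $M$ for its four variants. Gilbert, Liu and Yu [5] extend the logarithmic bound to guides who sometimes err, and study its interaction with privacy. To our knowledge, no bound beyond these logarithmic ones was known for static algorithms as a class.

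**Manipulation of collaborative filtering.** Attacks on particular algorithms are well documented [6]. Van Roy and Yan [13] show that nearest-neighbor methods are vulnerable, while certain "linear" methods are robust. Their positive result bounds the distortion of predictions caused by corrupting a fraction of a fixed training set, so it does not conflict with ours. The influence limiter of Resnick and Sami [11] uses the order of the ratings and is not static.

**Impossibility results for reputation.** Cheng and Friedman [3] show that nontrivial symmetric reputation functions cannot be sybilproof, since the attacker can copy the honest graph. Our Theorem 2 also uses copying. However, our algorithms are personalized by Alice's own ratings, which the attacker cannot forge, and our other lower bounds assume no symmetry.

**Online learning.** The halving algorithm [7] has a logarithmic mistake bound and ignores the order of its examples. One might expect order to be dispensable here too. Memory lower bounds for learning with experts [10, 12] limit the number of stored bits. They do not apply to static algorithms, which may store every vote.

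**Borrowed techniques.** Hiding a few records among randomly many dummy records is familiar from the shuffle model of privacy [1]. The counting in Lemma 6 is in the spirit of Bollobás's set-pair inequality [2]. Theorem 11 adapts the analysis of maximum-entropy online learners [8], and Theorem 12 is DSybil's own argument. Treating collaborative filtering abstractly as a function of the matrix goes back at least to [9].

## 3. System Model and Attack Model

**Objects and rounds.** We follow [14]. Each object is *good* or *bad* for Alice and has a fixed set of voters. It also has a name, which we take to be a point of $[0,1]$, standing for a long string.

In each round, Alice is offered a finite nonempty set $U$ of unconsumed objects, at least a $p$ fraction of them good. She consumes the recommended object and rates it correctly. Unconsumed objects may be offered again, and a round may consist of a single good object. Repeated objects and one-object rounds both occur in the lower bound of [14]. The *loss* is the number of bad objects consumed.

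**Guides and sybils.** There are at most $D$ guides, who never vote for bad objects. In every round, at least an $f$ fraction of the good objects are *guided*, meaning that some guide votes for them. Every other identity counts as sybil. An attack obeying these rules is *legal*.

This per-round condition is the one used in DSybil's proofs. The paper defines its dimension by coverage of all good objects together. Our attacks can meet that condition too, by ending with enough one-object rounds whose only voter is a guide.

**Attack model.** The adversary chooses the objects, votes and rounds. It sees which object Alice consumes, but not the algorithm's randomness.

**Static algorithms.** The *vote matrix* is the unordered set of all objects offered so far, including those of the current round. Each is listed with its name, its voters, and its status: rated good, rated bad, or unrated.

An algorithm is *static* if its recommendation is a measurable function, defined on all inputs, of the vote matrix, the set $U$, and a random key. The key is drawn once and may be infinitely long. It can supply fresh coins in every round, since the number of rated objects determines the round number.

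A static algorithm is *anonymous* if it uses only fresh coins and its output distribution commutes with every renaming of identities and objects. Algorithms that keep timestamps, logs of past offers, or a warm-started model are not static.

| Symbol | Meaning |
|---|---|
| $D$ | maximum # of guides |
| $M$ | maximum # of sybil voters per object |
| $S$, $V$ | maximum total # of sybil identities, and of sybil votes |
| $p$ | minimum fraction of good objects in a round |
| $f$ | minimum guided fraction of a round's good objects |
| $u$, $\delta$ | $u=\lceil 1/(1-f)\rceil$ and $\delta=1/(8u)$ |

Table 1. Notation.

Except in Theorems 9, 11 and 12, we fix $0<p\le1/2$ and $0<f<1$, so that $u\ge2$. Hidden constants depend only on $p$ and $f$ unless stated otherwise.

## 4. Forging a Record: The Idea and Two Obstacles

**The idea.** Call a round with one good and one bad object a *duel*. If a guide votes for the good object and a sybil with an identical record votes for the bad one, Alice should have to guess. The adversary would like a supply of such sybils.

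**The first obstacle.** A record consists of objects that Alice has consumed. To forge one, the adversary must make her consume many unguided objects, although every round offers her a guided one. Section 5.1 achieves this by exploiting her ignorance of who the guide is.

**The second obstacle.** An algorithm that sees names can use the matrix as memory. Suppose, for example, that it resolves each duel by comparing secret hashes of the two voters. Every bad rating then records an inequality about the guide's hash. Its choices could also encode checksums of the matrix, which would expose recent additions. Sections 5.3 and 5.4 rule out all such encodings.

## 5. The Attack

We build the attack in stages, beginning with a step common to all our lower bounds.

### 5.1. Planting Objects

**Attack description.** Create $u$ *marker* identities $h_1,\dots,h_u$, and let $B_i$ be the set of all markers except $h_i$. For each *side* $i$, prepare a finite *pile* of good objects whose marker voters are exactly $B_i$. These objects may have other voters as well. Choose $i^*$ uniformly at random and let $h_{i^*}$ be a guide. The other markers are sybil.

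The adversary runs a *race*: as long as no pile is exhausted, it offers one unconsumed object from each pile. The first pile exhausted is the *winner*, with ties broken by index. If the winner is not $i^*$, the attack stops. Otherwise the adversary offers the remaining pile objects one at a time.

**Lemma 1:** These rounds are legal, and the winner does not depend on $i^*$. If the winner is $i^*$, Alice consumes all $u$ piles.

**Proof:** All objects offered are good. In each race round, $h_{i^*}$ votes for a fraction $1-1/u\ge f$ of them. It also votes for every object that remains after pile $i^*$ is exhausted. The algorithm's inputs during the race are the same for every $i^*$. □

Duels follow the planting. **Whenever Alice picks the bad object in a duel, the adversary next offers the good object alone.** The good object of every duel therefore ends up rated good.

### 5.2. Algorithms That Ignore Names

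**Theorem 2:** For every anonymous algorithm and all integers $d,k\ge1$, some legal attack causes expected loss at least $dk/(2u)$. It uses $d+1$ guides, at most $u$ sybil voters per object, at most $2udk$ sybil identities, and at most $u^2dk^2$ sybil votes.

**Proof:** Each side $i$ has its own sybils $c_{a,j}$, for $1\le a\le d$ and $0\le j<k$. Its pile contains $j$ objects with voter set $B_i\cup\{c_{a,j}\}$ for each pair $(a,j)$. Planting succeeds with probability $1/u$.

Introduce new guides $g_1,\dots,g_d$. For each $a$, and for $j=0,\dots,k-1$ in order, hold a duel using the sybils of side $i^*$. The good object has voters $B_{i^*}\cup\{g_a\}$ and the bad object has voters $B_{i^*}\cup\{c_{a,j}\}$.

Apart from these candidates, $g_a$ and $c_{a,j}$ have each voted for exactly $j$ objects. All of those objects are rated good and have $B_{i^*}$ as their other voters. Exchanging the two identities, together with their objects, preserves the matrix and exchanges the candidates. Each of the $dk$ duels therefore causes a loss with probability $1/2$.

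There are $udk+u-1\le2udk$ sybil identities. There are at most $udk(k-1)/2+2dk\le udk^2$ objects, each with $u$ voters. □

### 5.3. Arbitrary Static Algorithms

**Attack description.** Fix positive integers $m,d,n,K$. Each side $i$ independently prepares the following, using its own pool of $n$ identities.

Let $\mu$ be the distribution of an object with a uniformly random name and voters $B_i\cup\{a_1,\dots,a_m\}$, where $a_1,\dots,a_m$ are independent uniform members of the pool. Let $\mu_c$ be this distribution conditioned on $a_1=c$. Conditioning on any other position gives the same distribution of objects.

- *The pile $P_0$.* For each pool member $c$, draw $N_c$ independent objects from $\mu_c$. The counts are independent, with $\Pr[N_c=x]=(1-\rho)\rho^x$ for $x\ge0$, where $\rho=K/(K+1)$. Each has mean $K$.
- *The guides.* Draw $g_1,\dots,g_d$ independently and uniformly from the pool. They are the actual guides if $i=i^*$.
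- *The good objects $A_1,A_2,\dots$.* For each, independently choose a uniform index $j$ and draw the object from $\mu_{g_j}$.
- *The bad objects $O_1,O_2,\dots$.* Draw these independently from $\mu$.

Duel $t$ offers $A_t$ and a bad object chosen by a *schedule*. We analyze a *simulation* of the duels on each side. It starts from the matrix in which all piles are rated good, and treats every $A_t$ as good and every $O_t$ as bad.

**Lemma 3:** Suppose the schedule holds at most $K$ duels and uses only $O_1,\dots,O_b$. Set $n=8ubmd$. Suppose that on each side the simulation has at least $L$ losses with probability at least $1-2\delta$. Then some legal attack causes expected loss at least $L/(2u)$. It uses at most $d+1$ guides, at most $m+u-1$ sybil voters per object, $O(bmd)$ sybil identities, and $O(bm^2dK)$ sybil votes.

**Proof:** A side *fails* if

1. its pile has more than $nK/\delta$ objects,
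2. some $g_j$ votes for one of $O_1,\dots,O_b$, or
3. its simulation has fewer than $L$ losses.

These events have probability at most $\delta$, $bmd/n=\delta$ and $2\delta$, respectively. So with probability at least $1-4u\delta=1/2$, no side fails.

The adversary does nothing if any side fails in one of the first two ways. Otherwise it plants the piles and, if $i^*$ wins, holds the duels of side $i^*$. This is legal. The failures and the winner are independent of $i^*$, so the loss reaches $L$ with probability at least $1/(2u)$.

The attack has at most $un+u$ identities and at most $unK/\delta+2K$ objects, each with at most $m+u-1$ voters. □

**Attack intuition.** Each duel adds one object to a guide's record. Every pool member already has a record whose length fluctuates by about $K$, so the first $K$ additions are hard to notice.

To make this precise, fix a side and let $P_t=P_0\cup\{A_1,\dots,A_t\}$, as an unordered set. Let $Y$ consist of the key, the other piles, the guides, and all bad objects with their lists $a_1,\dots,a_m$.

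**Lemma 4:** For every fixed $t\le K$ and every measurable set $E$,
$$\Pr[(Y,P_t)\in E]\le e\cdot\Pr[(Y,P_0)\in E].$$

**Proof:** Condition on $Y$ and on the guide chosen for each of $A_1,\dots,A_t$. Let $s_c$ be the number of times that $c$ was chosen, so $\sum_c s_c=t$. Then $P_t$ is generated exactly as $P_0$ is, with the count vector $N+s$ in place of $N$. For every vector $x$,
$$\Pr[N+s=x]\le\rho^{-t}\Pr[N=x].$$
Finally, $\rho^{-t}\le(1+1/K)^K\le e$. □

**Guarantees against every static algorithm.** A *rule* is a measurable function that picks one object from each unordered pair. Once the key and the rest of the matrix are fixed, a static algorithm acts in a duel as a rule.

We will twice use the following fact. If $w_0\le1$, $\eta\ge0$, $0\le\gamma\le1$, and $w_{j+1}\le w_j-\gamma(w_j-\eta)$ for all $j<J$, then
$$w_J\le\eta+e^{-\gamma J}.\tag{1}$$
Indeed, the hypothesis says that $w_{j+1}-\eta\le(1-\gamma)(w_j-\eta)$.

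**Theorem 5:** For every static algorithm and every integer $L\ge1$, some legal attack with two guides and at most $u$ sybil voters per object causes expected loss at least $L/(2u)$.

**Proof:** Take $m=d=1$, write $g=g_1$, and let duel $t$ offer $\{A_t,O_t\}$.

For a fixed rule, call an identity $c$ *$\varepsilon$-safe* if the rule picks $O$ with probability at most $\varepsilon$ when $A\sim\mu_c$ and $O\sim\mu$ are independent. Let $w$ be the fraction of the pool that is $\varepsilon$-safe. Draw $c,c'$ independently and uniformly, then draw $A\sim\mu_c$ and $O\sim\mu_{c'}$. The event that both identities are safe and $O$ is picked has probability $w^2/2$ by symmetry. It has probability at most $w\varepsilon$ by definition. Hence $w\le2\varepsilon$.

Fix integers $s,J$ with $s+J\le K$, and a set $I\subseteq\{1,\dots,s\}$. For $t\ge s$, let $R_t$ be the rule that would govern duel $t+1$ if the earlier losses had occurred exactly in the duels of $I$. This rule is determined by the key, the other piles, $O_1,\dots,O_t$ and $P_t$. With $P_0$ in place of $P_t$, it would be independent of $g$. By Lemma 4, $g$ is therefore $\varepsilon$-safe for $R_t$ with probability at most $2e\varepsilon$.

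Let $w_j$ be the probability that $R_t$ picks $A_{t+1}$ over $O_{t+1}$ for all $s\le t<s+j$. Given $g$, each new pair is independent of everything earlier. Thus $w_{j+1}\le w_j-\varepsilon(w_j-2e\varepsilon)$. By (1) and a union bound over $I$, the probability of no loss in duels $s+1,\dots,s+J$ is at most
$$2^s\left(2e\varepsilon+e^{-\varepsilon J}\right).$$

For any $s$, we can make this at most $2\delta/L$ by choosing first $\varepsilon$ and then $J$. Neither choice depends on $n$ or $K$. Starting from $s=0$, construct $L$ consecutive blocks in this way, and let $K=b$ be their total length. With probability at least $1-2\delta$, every block contains a loss. Lemma 3 completes the proof. □

### 5.4. Making the Attack Small

The factor $2^s$ above pays for whatever the algorithm may have encoded in its bad ratings. It makes the attack enormous. We now remove this factor.

**Attack description.** The *persistent schedule* offers $O_1$ in every duel until Alice consumes it, then offers $O_2$ until she consumes it, and so on.

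**Attack intuition.** After $t$ duels and $k$ losses, the objects rated good are $P_t$ and the other piles. The objects rated bad are $O_1,\dots,O_k$. The algorithm's choices have left no trace beyond the number $k$. Let $R_{t,k}$ be the rule determined by this matrix. It is defined whether or not the simulation actually has $k$ losses at time $t$.

To avoid loss, the algorithm must keep refusing one bad object. The next lemma shows that this is rarely possible against all the guides at once. Write
$$\beta=\binom{m+d}{d}^{-1},\qquad \alpha_R(g,O)=\Pr_{A\sim\mu_g}[R\text{ picks }O\text{ from }\{A,O\}].$$
Fix $0<\varepsilon\le1$. For pool members $g$ and $a$, define
$$g\succ_R a\quad\Longleftrightarrow\quad\Pr_{O\sim\mu_a}[\alpha_R(g,O)\le\varepsilon]>2\varepsilon.$$
An object $O$ with list $a_1,\dots,a_m$ is *refused* if $\alpha_R(g_j,O)\le\varepsilon$ for every $j$. It is *dominated* if $g_j\succ_R a_l$ for all $j$ and $l$.

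**Lemma 6:** Fix a rule $R$ and draw $O\sim\mu$.

(a) For any fixed guides, $O$ is refused but not dominated with probability at most $2md\varepsilon$.

(b) For independent uniform guides, $O$ is dominated with probability at most $\beta$.

**Proof:** (a) Fix $j$ and $l$, and condition on $a_l$. If $g_j\not\succ_R a_l$, then by definition $\alpha_R(g_j,O)\le\varepsilon$ has probability at most $2\varepsilon$. Sum over the $md$ pairs.

(b) We first show that $g\succ_R a$ and $a\succ_R g$ cannot both hold, even when $g=a$. Suppose they do, and put
$$W=\{O:\alpha_R(g,O)\le\varepsilon\},\qquad W'=\{A:\alpha_R(a,A)\le\varepsilon\}.$$
Then $w=\mu_a(W)$ and $w'=\mu_g(W')$ both exceed $2\varepsilon$. Draw $O\sim\mu_a$ and $A\sim\mu_g$ independently. The probability that $O\in W$ and $O$ is picked is at most $\varepsilon w$. The probability that $A\in W'$ and $A$ is picked is at most $\varepsilon w'$. One of the two objects is always picked, so
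$$ww'\le\varepsilon(w+w')<ww',$$
a contradiction.

Now consider $m+d$ independent uniform pool members. Split their positions into a first part of size $d$ and a second of size $m$. At most one split has $x\succ_R y$ for every $x$ in the first part and every $y$ in the second. This is because two distinct splits place some pair of positions in opposite roles. All splits are equally likely to have the property, so each has it with probability at most $\beta$. □

For fixed $k$, let $\mathcal F_t$ be the information in the key, all piles, the guides, $O_1,\dots,O_k$ and $A_1,\dots,A_t$.

**Lemma 7:** Let $\tau$ be a stopping time for $(\mathcal F_t)$ and let $1\le J\le K$. Consider the event that $\tau\le K-J$ and that $R_{t,k}$ picks $A_{t+1}$ over $O_{k+1}$ for all $\tau\le t<\tau+J$. Its probability is at most
$$2md\varepsilon+e\nu\beta+e^{-\varepsilon J/d},$$
where $\nu=1$ if $\tau$ is constant and $\nu=K$ otherwise.

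**Proof:** All events involving $\tau$ below include the condition $\tau\le K-J$. Fix $j<J$. The object $O_{k+1}$ and its list are independent of all the $\mathcal F_t$. By Lemma 6(a), the probability that it is refused but not dominated under $R_{\tau+j,k}$ is at most $2md\varepsilon$.

For fixed $t\le K$, replacing $P_t$ by $P_0$ makes $R_{t,k}$ independent of the guides and of $O_{k+1}$. Lemmas 4 and 6(b) then show that $O_{k+1}$ is dominated under $R_{t,k}$ with probability at most $e\beta$. The time $\tau+j$ takes at most $\nu$ values. So $O_{k+1}$ is refused under $R_{\tau+j,k}$ with probability at most $\eta=2md\varepsilon+e\nu\beta$.

If it is not refused, some guide $g$ has $\alpha_{R_{\tau+j,k}}(g,O_{k+1})>\varepsilon$. The next good object uses that guide with probability at least $1/d$. Given $\mathcal F_{\tau+j}$ and $O_{k+1}$, the rule then picks $O_{k+1}$ with probability at least $\varepsilon/d$.

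The probability $w_j$ that $O_{k+1}$ survives the first $j$ duels thus satisfies $w_{j+1}\le w_j-(\varepsilon/d)(w_j-\eta)$. Apply (1). □

**Theorem 8:** Let $m,d,L$ be positive integers with $L\le\binom{m+d}{d}/(22u)$. For every static algorithm, some legal attack causes expected loss at least $L/(2u)$. It uses at most $d+1$ guides, at most $m+u-1$ sybil voters per object, $O(Lmd)$ sybil identities, and $O((Lmd)^3\log 2L)$ sybil votes.

**Proof:** Set
$$\varepsilon=\frac{\delta}{4mdL},\qquad J=\left\lceil\frac d\varepsilon\ln\frac{2L}\delta\right\rceil,\qquad K=LJ,\qquad b=L.$$
Run the persistent schedule until there have been $L$ losses or $K$ duels. For each $0\le k<L$, apply Lemma 7 with $\tau=kJ$. The probability that any of these $L$ events occurs is at most $\delta/2+eL\beta+\delta/2\le2\delta$.

Suppose that none occurs. We claim that the first $kJ$ duels contain at least $k$ losses, for every $k\le L$. If this held for $k$ but failed for $k+1$, the loss count would equal $k$ throughout duels $kJ+1,\dots,(k+1)J$. The excluded event for $k$ would then have occurred. So the loss reaches $L$, and Lemma 3 applies. □

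Take $d=D-1$ and $m=M-u+1$. For fixed $D\ge2$ and large $M$, the theorem gives loss $\Omega(M^{D-1})$ from polynomially many votes, with constants depending on $D$.

## 6. Tightness and Limits of the Attack

**Counting votes is nearly optimal.** Call an identity *clean* if it has voted for no object rated bad. The *threshold algorithm* trusts every clean identity that has voted for at least $\theta$ objects rated good. It recommends a uniformly random object among those with a trusted voter. If there is none, it recommends a uniformly random object of $U$. This algorithm is static and anonymous.

**Theorem 9:** For all $p,f\in(0,1]$ and every integer $\theta\ge1$, the threshold algorithm has expected loss at most $\min\{S,V/\theta\}+D\theta/(pf)$.

**Proof:** A loss on an object with a trusted voter permanently disqualifies a sybil that has cast at least $\theta$ votes. This happens at most $\min\{S,V/\theta\}$ times.

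In a round with no trusted voter, Alice consumes a guided object with probability at least $pf$. Doing so raises the count of a guide who is still below $\theta$, which can happen at most $D\theta$ times. The expected number of such rounds is therefore at most $D\theta/(pf)$. □

Define the *optimal loss* of a class of algorithms as the infimum of their worst-case expected losses over legal attacks with parameters $D,M,S,V$. The algorithms may know these parameters.

**Theorem 10:** Fix $0<p\le1/2$ and $0<f<1$. There is a constant $C$ for which the following holds. Suppose $CD\le S\le V$, and put $\Lambda=\min\{S,\sqrt{DV}\}$ and $\lambda=\lceil\log_2V\rceil$.

(a) If $D\ge2$ and $M\ge u$, the optimal loss of anonymous algorithms is $\Theta(\Lambda)$.

(b) If $D,M\ge C\lambda$, the optimal loss of static algorithms is $O(\Lambda)$ and $\Omega(\Lambda/\lambda^9)$.

**Proof:** For both upper bounds, use Theorem 9 with the better of $\theta=1$ and $\theta=\lceil\sqrt{V/D}\rceil$. For the lower bound in (a), use Theorem 2 with $d=D-1$ and
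$$k=\left\lfloor\min\left\{\frac{S}{2ud},\sqrt{\frac{V}{u^2d}}\right\}\right\rfloor.$$
This is at least 1 when $C\ge2u^2$, and $dk=\Omega(\Lambda)$. The lower bound in (b) is proved in the appendix. □

**Full coverage changes the answer.** Planting relies on good objects that no guide votes for. Without them, the matrix suffices. Let $Q=M+D$, which bounds the number of voters on an object. The next two algorithms are given $Q$.

**Theorem 11:** If $f=1$, then for every $p\in(0,1]$ an anonymous static algorithm has expected loss at most $56D\ln(Q+1)/p$.

**Proof:** Put $\sigma=1/Q$ and $\phi(x)=(x+\sigma)\ln(1+x/\sigma)-x$. For nonnegative weights $w_i$ on the identities, let $w(O)$ be the total weight of the voters for $O$. The algorithm computes the unique minimizer of $\Phi(w)=\sum_i\phi(w_i)$ subject to
$$w(O)\ge1\ \text{ for every }O\text{ rated good},\qquad w(O)=0\ \text{ for every }O\text{ rated bad}.$$
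It recommends a uniformly random object with $w(O)\ge1/2$ if one exists. Otherwise it *explores*, recommending a uniformly random object of $U$.

Since $f=1$, giving weight 1 to each guide and 0 to everyone else is feasible. The minimum thus lies between $0$ and $D\phi(1)\le2D\ln(Q+1)$. It never decreases, because constraints are only added.

Call a round a *surprise* if Alice explores and gets a good object, or does not explore and gets a bad one. Let $O$ be that object, with $v\le Q$ voters. Let $w$ and $w'$ be the minimizers before and after the round, and write $\mathrm{kl}(y,x)=y\ln(y/x)-y+x$.

The vector $w'$ satisfies the old constraints, so $\nabla\Phi(w)\cdot(w'-w)\ge0$. Together with the log-sum inequality, this gives
$$\Phi(w')-\Phi(w)\ge\sum_i\mathrm{kl}(w_i'+\sigma,w_i+\sigma)\ge\mathrm{kl}\big(w'(O)+\sigma v,\;w(O)+\sigma v\big).$$
In a surprise, the last two arguments differ by at least $1/2$, and the smaller is at most $3/2$. The inequality $\ln z\le z-1$ at $z=\sqrt{x/y}$ gives $\mathrm{kl}(y,x)\ge(\sqrt y-\sqrt x)^2$. Hence $\Phi$ grows by at least $(\sqrt2-\sqrt{3/2})^2>1/28$.

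There are therefore at most $56D\ln(Q+1)$ surprises. Every loss outside exploration is a surprise, and every exploration is a surprise with probability at least $p$. The bound follows. □

**One bit per rating suffices.** The last result identifies the information that the matrix lacks. It is a reformulation of DSybil.

**Theorem 12:** Let $p,f\in(0,1]$. An otherwise static algorithm that stores one bit with each rating can achieve expected loss at most $2D\lceil\log_2(Q+1)\rceil/(pf)$.

**Proof:** The bit *flags* objects consumed by exploration. A clean identity that voted for $k$ flagged good objects has trust $(2^k-1)/Q$, and every other identity has trust 0. The algorithm recommends an object whose voters have total trust at least 1, if there is one. Otherwise it explores and sets the flag.

A flagged good object increases the total trust by less than 2. A loss outside exploration decreases it by at least 1. So the loss is at most twice the number of explorations.

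A guide votes for at most $\lceil\log_2(Q+1)\rceil$ flagged objects, because its trust is then at least 1. Each exploration finds a guided object with probability at least $pf$. The expected number of explorations is thus at most $D\lceil\log_2(Q+1)\rceil/(pf)$. □

## 7. Conclusion

DSybil records whether Alice needed help when she consumed an object. Some information beyond the vote matrix is indeed necessary. When $f<1$ and $p\le1/2$, no static algorithm has bounded worst-case loss against an adaptive adversary. In the range of Theorem 10(b), none improves on vote counting by more than a polylogarithmic factor.

We leave open the exact growth rate for name-aware algorithms when $D$ and $M$ are both constant. We also leave open what an adversary can achieve without seeing what Alice consumes.

## References

[1] B. Balle, J. Bell, A. Gascón, and K. Nissim. The privacy blanket of the shuffle model. In *CRYPTO*, 2019.

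[2] B. Bollobás. On generalized graphs. *Acta Math. Acad. Sci. Hungar.*, 16, 1965.

[3] A. Cheng and E. Friedman. Sybilproof reputation mechanisms. In *ACM P2PEcon*, 2005.

[4] J. Douceur. The Sybil attack. In *IPTPS*, 2002.

[5] S. Gilbert, X. Liu, and H. Yu. On differentially private online collaborative recommendation systems. arXiv:1510.08546, 2015.

[6] S. Lam and J. Riedl. Shilling recommender systems for fun and profit. In *WWW*, 2004.

[7] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2(4), 1988.

[8] P. M. Long and X. Wu. Mistake bounds for maximum entropy discrimination. In *NIPS*, 2004.

[9] D. M. Pennock, E. Horvitz, and C. L. Giles. Social choice theory and recommender systems: Analysis of the axiomatic foundations of collaborative filtering. In *AAAI*, 2000.

[10] B. Peng and A. Rubinstein. Near optimal memory-regret tradeoff for online learning. In *IEEE FOCS*, 2023.

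[11] P. Resnick and R. Sami. The influence limiter: Provably manipulation-resistant recommender systems. In *ACM RecSys*, 2007.

[12] V. Srinivas, D. P. Woodruff, Z. Xu, and S. Zhou. Memory bounds for the experts problem. In *ACM STOC*, 2022.

[13] B. Van Roy and X. Yan. Manipulation robustness of collaborative filtering. *Management Science*, 56(11), 2010.

[14] H. Yu, C. Shi, M. Kaminsky, P. B. Gibbons, and F. Xiao. DSybil: Optimal sybil-resistance for recommendation systems. In *IEEE S&P*, 2009.

## Appendix

We prove the lower bound in Theorem 10(b). The proof of Theorem 8 allots the same long block of duels to every bad object. The following lemma saves votes by bounding the sum of the actual waiting times instead.

**Lemma 13:** Let $V$ be sufficiently large, let $\lambda=\lceil\log_2V\rceil$, and let $L$ be an integer with $1\le L\le V/\lambda^9$. For every static algorithm, some legal attack causes expected loss at least $L/(2u)$. It uses at most $2\lambda+1$ guides, at most $2\lambda+u-1$ sybil voters per object, $O(L\lambda^2)$ sybil identities, and $O(L^2\lambda^8)$ sybil votes.

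**Proof:** Take $m=d=2\lambda$, $b=L$, $H=\lceil C_0L\lambda^5\rceil$ and $K=2H$, for a constant $C_0$ chosen below. For large $V$ we have $K\le V$, and hence $\beta\le2^{-d}\le K^{-2}$.

Consider the persistent schedule continued indefinitely. Let $\tau_k$ be the duel in which the $k$th loss occurs, with $\tau_0=0$ and $\tau_k=\infty$ if there is no such duel. This is a stopping time of the kind allowed in Lemma 7.

For $1\le J\le H$, that lemma with $\varepsilon=d\ln K/J$ gives
$$\Pr[\tau_k\le H\text{ and }\tau_{k+1}-\tau_k>J]\le\frac{2md^2\ln K}{J}+\frac{e+1}{K}.$$
If this value of $\varepsilon$ exceeds 1, the inequality holds trivially.

Let $Z_k=\min\{\tau_{k+1}-\tau_k,H\}$ if $\tau_k\le H$, and let $Z_k=0$ otherwise. Summing the tail bound yields
$$E[Z_k]\le1+2md^2(\ln K)(1+\ln K)+\frac{e+1}{2}=O(\lambda^5),$$
where the hidden constant does not depend on $C_0$.

Since $\min\{\tau_L,H\}\le\sum_{k<L}Z_k$, Markov's inequality gives $\Pr[\tau_L\ge H]=O(1/C_0)$. Choose $C_0$ so that this is at most $2\delta$. Stop the schedule after $L$ losses or $K$ duels, and apply Lemma 3. □

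**Proof of the lower bound in Theorem 10(b):** Taking $C$ large ensures that $V$ and $\lambda$ are large and that $M\ge2\lambda+u-1$.

If $\Lambda<\lambda^9$, use a single duel with one voter on each object, choosing at random which voter is the guide. The expected loss is $1/2$, which suffices.

Otherwise set
$$r=\min\left\{\left\lfloor\frac D{2\lambda+1}\right\rfloor,\left\lfloor\frac\Lambda{\lambda^9}\right\rfloor\right\},\qquad L=\left\lfloor\frac\Lambda{r\lambda^9}\right\rfloor.$$
Both are at least 1, and $L\le V/\lambda^9$. Run $r$ independent copies of the attack of Lemma 13 in sequence, on disjoint sets of identities.

During any one copy, the matrix left by the earlier copies is unchanged. That matrix and the key are jointly independent of the new copy's random choices, so we may regard the pair as the key of a static algorithm. Lemma 13 therefore applies to every copy. The total expected loss is at least $rL/(2u)\ge\Lambda/(4u\lambda^9)$.

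It remains to check the budgets. There are at most $r(2\lambda+1)\le D$ guides. The number of sybil identities is $O(rL\lambda^2)=O(\Lambda/\lambda^7)$, which is at most $S$ for large $\lambda$. The number of sybil votes is $O(rL^2\lambda^8)$, and there are two cases.

- If $r=\lfloor\Lambda/\lambda^9\rfloor$, then $L=1$ and the number of votes is $O(\Lambda/\lambda)$.
- Otherwise $r\ge D/(6\lambda)$, and $rL^2\lambda^8\le\Lambda^2/(r\lambda^{10})\le6V/\lambda^9$.

In both cases the number of votes is at most $V$ for large $\lambda$. □
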